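\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm Pr}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\TT}{\widetilde{T}}

\title{Regression discontinuity design with a diffusing forcing variable:\\
survival under earlier treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regression discontinuity design for right-censored survival data is
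studied when the forcing variable is a continuously observed diffusion, and
treatment starts when it first reaches a cut-off. An unobserved confounder of
arbitrary dimension may act on the drift, on the hazard, and on the effect of
treatment on the hazard. We assume a unit diffusion coefficient, a bounded
regular drift, a bounded hazard on which short episodes have little influence,
independent censoring, and that the effect of treatment on the drift is free
of the confounder. Survival under an alternative treatment rule is then
identified if and only if that rule treats no later than the rule in use. In
particular, every lower cut-off is identified. For a cut-off lowered by a
bounded distance $d$, the minimax risk is of order
$n^{-1/2}+d^2/\log(e+nd^4)$. If, given the confounder, the drift and the
hazard are time-homogeneous functions of the current state, the minimax risk
is $n^{-1/2+o(1)}$ at any fixed distance, with no smoothness asked of the
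hazard. The estimator attaining this rate deletes loops from the observed
paths, with weights found by extrapolating the dimension of a squared Bessel
process to zero.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Causality; censoring; confounding;
extrapolation; first passage times; local time; minimax rates; treatment rules.}

\section{Introduction}

The regression discontinuity design is robust to unobserved confounding, but
it is local. Continuity identifies the effect of treatment at the cut-off
\citep{hahn,calonico}, and does not tell us what would happen if the cut-off
were moved by an appreciable amount. This also holds for the versions of the
design developed for right-censored lifetimes
\citep{cho,stoltenberg,schuessler}, where the forcing variable is measured once.

In a survival study the forcing variable often keeps moving. A marker is
followed over time, and treatment starts when the marker first reaches a
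limit, as when prophylaxis is prescribed at a given CD4 count. The clinical
question is what survival would have been under another limit. If the limit is
adhered to, nobody is seen to follow another rule, and the usual methods for
comparing treatment rules \citep{cain} have nothing to work with. We show that
the movement of the marker can supply what is missing.

We take the intensity model of \citet{stoltenberg}, with a forcing variable
$Z$, a treatment indicator $X$ and an unobserved confounder $U$, and let $Z$
evolve according to
\begin{equation}\label{eq:sde}
\dd Z_s=\{m(s,Z_s,U)+X_s\,b(Z_s)\}\,\dd s+\dd W_s ,
\end{equation}
with $W$ a Brownian motion. Treatment starts, for good, when $Z$ first reaches
the cut-off $z_0$. All the functions are unknown, as is the distribution of
$U$. The standing assumptions are that the path of $Z$ is observed
continuously, that the drift is bounded and regular, that the hazard is bounded
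and little affected by short episodes, that censoring is independent, and that
$b$ does not involve $U$ (Assumptions~\ref{a:drift}--\ref{a:cens}). There are
three results.
\begin{itemize}\itemsep0pt
\item[(i)] Survival under a treatment rule is identified if and only if the
rule treats no later than the rule in use (Theorem~\ref{t:id}). This covers
every lower cut-off, and treatment of all subjects at entry.
\item[(ii)] For the cut-off $z_0-d$, with $d$ bounded, the minimax risk is of
order $n^{-1/2}+d^2/\log(e+nd^4)$ (Theorem~\ref{t:general}).
\item[(iii)] Suppose that, given $U$, the drift and the hazard depend only on
the current values of $Z$ and $X$. Then every earlier rule that starts
treatment within a fixed distance of $z_0$ has minimax risk $n^{-1/2+o(1)}$
(Theorem~\ref{t:main}).
\end{itemize}
The third is the main result. The exponent is the one a randomised trial of
the new rule would give, although no subject followed that rule and the
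confounder may have infinite dimension. Proposition~\ref{p:needed} shows that
(i) fails if $b$ may depend on $U$, and that (iii) fails if the hazard may also
depend on time.

The idea is simple. A subject who reaches a level $c<z_0$, continues to $z_0$,
is treated, and falls back to $c$, has made a loop. With the loop deleted, the
record is that of a subject treated at $c$. Those who complete a loop alive are
a selected group, so we need a weight under which the chance of doing so is the
same for all values of $U$. Very quick loops provide one, but they are
exponentially rare, which explains the logarithm in (ii). In the
time-homogeneous model a loop enters the likelihood only through its local
times. On the way from $c$ to $z_0$ these form a squared Bessel process of
dimension two, whereas a passage taking no time would correspond to dimension
zero. We raise the dimension slightly by a cheap change of measure, and then
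extrapolate back to zero.

Existing ways of leaving the cut-off use derivatives at the cut-off
\citep{dong}, covariates that remove the confounding \citep{angrist}, or
several cut-offs \citep{cattaneo}. Designs with repeated assignment in discrete
time are treated by \citet{cellini} and \citet{hsu}. The closest work is that of
\citet{ghosh}, who identify the effect of an infinitesimal change of the
cut-off and estimate it at the rate $n^{-2/5}$. They assume much less about the
dynamics than we do, while our results concern changes of any fixed size. The
idea of using noise in the forcing variable to balance a latent variable is due
to \citet{eckles}. Their noise is a measurement error with no effect on the
outcome, whereas $W$ moves the state on which the hazard depends. Diffusion
models for markers and mortality are classical \citep{woodbury,aalen}, and the
role of local times below parallels that of transition counts for mixtures of
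Markov chains \citep{diaconis}. The facts we use about Bessel processes are
known. To our knowledge, their use for balancing, and the results (i)--(iii),
are new.

The rest of this section sets up the model and the estimands.
Section~\ref{s:data} describes the data, settles identification, and defines
the estimator. Rates of convergence are derived in Section~\ref{s:theory}. A
risk calculation and the lower bounds are in the appendices.

\subsection{Potential lifetimes and treatment rules}

Follow-up ends at $\tau<\infty$. The confounder $U$ takes values in an
arbitrary measurable space. Its joint law with the entry value $Z_0$ is
unrestricted, except that $Z_0\le z_0$. Let $(\Hs_s)$ be the canonical
filtration of the continuous path $Z$. A \emph{rule} is a stopping time
$\sigma$ of this filtration, with treatment process
$X^\sigma_s=I\{s\ge\sigma\}$. The cut-off $c$ gives the rule
$S_c=\inf\{s\colon Z_s\ge c\}$, and the rule in use is $S=S_{z_0}$.

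Each rule has its own probability law $\pr^\sigma$, and we write $\pr$ and $\E$
when $\sigma=S$. Under $\pr^\sigma$ the path solves \eqref{eq:sde} with
$X=X^\sigma$, where $W$ is a standard Brownian motion independent of $(U,Z_0)$.
The lifetime $\TT$ satisfies
\[
\pr^\sigma(\TT>s\mid Z,U)=\exp\{-A(s;Z,X^\sigma,U)\},\qquad
A(s;z,x,u)=\int_0^s\alpha(r;z,x,u)\,\dd r ,
\]
where the hazard $\alpha(r;z,x,u)$ depends on the paths $z$ and $x$ up to time
$r$. That $Z$ continues after death is only a convenience. All functions are
jointly measurable, and $M>0$ is a constant.

\begin{assumption}\label{a:drift}
$m=\partial_z\Phi$ for a function $\Phi(s,z,u)$ of class $C^{1,2}$ in $(s,z)$,
and $|\partial_s\Phi|$, $|m|$ and $|\partial_z m|$ are at most $M$. The function
$b$ is of class $C^1$, satisfies $|b|,|b'|\le M$, and does not depend on $u$.
\end{assumption}

\begin{assumption}\label{a:haz}
$0\le\alpha\le M$, and for all $s\le\tau$, all $u$, and all pairs of histories,
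\[
|A(s;z,x,u)-A(s;z',x',u)|\le M\,{\rm Leb}\{r\le s\colon (z_r,x_r)\ne(z'_r,x'_r)\}.
\]
\end{assumption}

Assumption~\ref{a:haz} holds for any measurable hazard $\alpha_{x_s}(s,z_s,u)$
with values in $[0,M]$. It also leaves room for dependence on time since
treatment and on cumulative exposure. In \citet{stoltenberg} the main estimand
is identified when the difference $\alpha_1-\alpha_0$ is functionally
independent of the confounder. No such restriction is put on the hazard here.
Its place is taken by the condition on $b$, which is trivially met when
treatment does not affect the marker.

Let $\W$ denote probability and expectation when $(U,Z_0)$ keeps its law and
$Z-Z_0$ is an independent standard Brownian motion. Suppressing $U$, put
$B(z)=\int_{z_0}^z b(y)\,\dd y$, $\mu_g=m+gb$ for $g=0,1$, and
\[
Q(s;z,x)=A(s;z,x)+\int_0^s\big(\partial_r\Phi+\tfrac12\partial_z\mu_{x_r}
+\tfrac12\mu_{x_r}^2\big)(r,z_r)\,\dd r .
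\]
Then $Q$ satisfies the inequality of Assumption~\ref{a:haz}, with
$K_0=5M+4M^2$ in place of $M$.

\begin{lemma}\label{l:lik}
Let Assumptions~\ref{a:drift} and~\ref{a:haz} hold. For a rule $\sigma$, a
stopping time $\rho\le\tau$ and an $\Hs_\rho$-measurable $f\ge0$, we have
$\E^\sigma[fI\{\TT>\rho\}]=\W[fL^\sigma_\rho]$, where
\begin{equation}\label{eq:lik}
\log L^\sigma_s=\Phi(s,Z_s)-\Phi(0,Z_0)+X^\sigma_s\{B(Z_s)-B(Z_\sigma)\}
-Q(s;Z,X^\sigma).
\end{equation}
\end{lemma}

\begin{proof}
The drift is bounded, so Girsanov's theorem gives the identity with
$\log L^\sigma_s=\int_0^s\mu_{X_r}\dd Z_r-\frac12\int_0^s\mu_{X_r}^2\dd r-A(s)$,
where $X=X^\sigma$. Now apply It\^o's formula to $\Phi$ on $[0,s]$, and to $B$
on $[\sigma\wedge s,s]$.
\end{proof}

Outside $Q$, the level at which treatment starts enters \eqref{eq:lik} only
through $B(Z_\sigma)$, which is free of $U$. Everything below rests on this.

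\subsection{Estimands}

Fix $t\in(0,\tau)$. The estimand is
\[
\psi(\sigma)=\pr^\sigma(\TT>t).
\]
Call a rule \emph{early} if $\sigma\le S$. For an early rule we define, on
$\{\sigma\le t\}$,
\[
D=z_0-Z_\sigma\ge0,\qquad \kappa=\exp\{B(Z_\sigma)\},\qquad t_0=\sigma,\qquad t_1=t .
\]
Let $\Rc_d$ be the set of early rules with $D\le d$ on $\{\sigma\le t\}$. It
contains $S_{z_0-d}$. By \eqref{eq:lik}, $L^\sigma_s=L^S_s$ for $s\le\sigma$, so
\begin{equation}\label{eq:split}
\psi(\sigma)=\pr(\sigma>t,\TT>t)+\pr^\sigma(\sigma\le t,\TT>t),
\end{equation}
and only the last term is counterfactual. From now on, $F$ denotes an event in
$\Hs_\sigma$ contained in $\{\sigma\le t\}$, and
\[
p(F)=\pr(F,\TT>\sigma)=\pr^\sigma(F,\TT>\sigma).
\]

\section{The data, identification, and the estimator}\label{s:data}

\subsection{Data and model classes}

Let $C$ be a censoring time, $T=\min(\TT,C)$, and $Y(s)=I\{T>s\}$. We follow
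$n$ independent subjects, treated according to $S$, over $[0,\tau]$. For each
we see the path of $Z$ up to $T\wedge\tau$ and, if $T\le\tau$, whether $T$ is a
death or a censoring.

\begin{assumption}\label{a:cens}
$C$ is independent of $(U,Z,\TT)$, and $G(s)=\pr(C>s)$ satisfies
$G(\tau)\ge g_0>0$.
\end{assumption}

Let $\Pc$ be the class of all models satisfying
Assumptions~\ref{a:drift}--\ref{a:cens}. The Markov subclass $\Pc_{\rm M}$
consists of those with hazard $\alpha_{x_s}(s,z_s,u)$. The time-homogeneous
subclass $\Pc_{\rm H}$ consists of those with hazard $\alpha_{x_s}(z_s,u)$ and
with $\Phi$ free of $s$. We fix a distance $\bar d<\infty$, which may be as
large as we like. Constants $K$ and $n_0$ depend only on
$(M,\tau,t,g_0,\bar d)$, and $K$ may change from line to line.

For $\rho$ and $f$ as in Lemma~\ref{l:lik}, the variable $fY(\rho)$ is
observable, and
\begin{equation}\label{eq:ipcw}
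\E[fY(\rho)/G(\rho)]=\E[fI\{\TT>\rho\}].
\end{equation}
Let $\widehat G$ be the Kaplan--Meier estimator of $G$. The inequality of
\citet{bitouze}, with the roles of death and censoring interchanged, says that
$\sqrt n\sup_s\pr(\TT>s)|\widehat G(s)-G(s)|$ exceeds $x>0$ with probability at
most $2.5\exp(-2x^2+c_0x)$, for an absolute constant $c_0$. Since
$\pr(\TT>\tau)\ge e^{-M\tau}$, it follows that
\begin{equation}\label{eq:km}
\E\,\Gamma^2\le K/n,\qquad\text{where }\Gamma=\sup_{s\le\tau}|\widehat G(s)-G(s)|.
\end{equation}

\subsection{Bridge weights and identification}

Let $\sigma$ be early and $0<h\le\tau-t$. A Brownian bridge of length $h$ from
$Z_\sigma$ to $Z_{\sigma+h}$ reaches $z_0$ with probability
$\pi_h=\exp\{-2D(z_0-Z_{\sigma+h})^+/h\}$. This known quantity acts as a
propensity score. On $\{\sigma\le t\}$, define
\begin{equation}\label{eq:bridge}
w=I\{S\le\sigma+h\}/\pi_h,\qquad \rho_0=\sigma+h,\qquad \rho_1=\max(t,\sigma+h).
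\end{equation}
We write $x\approx_\eps y$ when $e^{-\eps}y\le x\le e^{\eps}y$.

\begin{lemma}\label{l:bridge}
In $\Pc$, with $K_1=2K_0+M$, the triple \eqref{eq:bridge} satisfies
\begin{equation}\label{eq:bridgebal}
\E[I_F\,w\,I\{\TT>\rho_j\}]\approx_{K_1h}\E^\sigma[I_F\,\kappa\,I\{\TT>t_j\}],
\qquad j=0,1.
\end{equation}
If $\sigma\in\Rc_d$ with $d\le\bar d$, then also
$\E[I_Fw^2I\{\TT>\rho_0\}]\le K\exp(4d^2/h)\,p(F)$.
\end{lemma}

\begin{proof}
Let $\mathscr O$ be generated by $U$, $\Hs_\sigma$ and
$(Z_{\sigma+h+s})_{s\ge0}$. Under $\W$ and given $\mathscr O$, the path on
$[\sigma,\sigma+h]$ is a Brownian bridge. Since $\sigma\le S$, the event
$\{S\le\sigma+h\}$ is the event that this bridge reaches $z_0$, so
$\W(w\mid\mathscr O)=1$.

Let $L^\circ$ be the value of $L^\sigma_{\rho_j}$ when the path on
$[\sigma,\sigma+h]$ is replaced by its chord. It is $\mathscr O$-measurable, and
$L^\sigma_{\rho_j}\approx_{K_0h}L^\circ$ by \eqref{eq:lik}. On
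$\{S\le\sigma+h\}$ the processes $X^S$ and $X^\sigma$ agree outside this
interval, and $B(Z_S)=0$, so $L^S_{\rho_j}\approx_{K_0h}\kappa L^\circ$. Hence,
for $f=I_F$ or $f=I_F/\pi_h$,
\begin{equation}\label{eq:chain}
\W[fwL^S_{\rho_j}]\approx_{K_0h}\W[fw\kappa L^\circ]=\W[f\kappa L^\circ]
\approx_{K_0h}\W[f\kappa L^\sigma_{\rho_j}].
\end{equation}
Take $f=I_F$ and use Lemma~\ref{l:lik}. Since $0\le\rho_j-t_j\le h$ and
$\alpha\le M$, replacing $\rho_j$ by $t_j$ on the right costs at most a factor
$e^{Mh}$. This gives \eqref{eq:bridgebal}.

Next take $f=I_F/\pi_h$ and $j=0$, and note that $w^2=w/\pi_h$ and
$\kappa\le e^{M\bar d}$. By \eqref{eq:chain}, the second moment is at most
$K\,\E^\sigma[I_F\pi_h^{-1}e^{-A(\sigma)}]$. Under $\pr^\sigma$ we have
$z_0-Z_{\sigma+h}\le D+2Mh-(W_{\sigma+h}-W_\sigma)$, and therefore
$\E^\sigma(\pi_h^{-1}\mid U,\Hs_\sigma)\le1+\exp(4D^2/h+4MD)$.
\end{proof}

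\begin{theorem}[\textsc{Identification}]\label{t:id}
Fix the law of $Z_0$, and let $\sigma$ be any rule. The law of the data
determines $\psi(\sigma)$ throughout $\Pc$ if and only if
$\W\{S<\min(\sigma,t)\}=0$. The same is true with $\Pc_{\rm H}$ in place of $\Pc$.
\end{theorem}

\begin{proof}
If the condition holds, the rules $\sigma$ and $\sigma\wedge S$ almost surely
give the same $L_t$, so we may take $\sigma$ to be early. For $j=0,1$, define
measures on the real line by
\[
\nu_j(I)=\pr^\sigma(\sigma\le t,\ Z_\sigma\in I,\ \TT>t_j).
\]
The function $G$ is identified on $[0,\tau]$. By \eqref{eq:ipcw}, so are
$\nu_0$, the first term of \eqref{eq:split}, and the left hand side of
\eqref{eq:bridgebal}. Take $F=\{\sigma\le t,Z_\sigma\in I\}$ with $I$ bounded,
and let $h\to0$. This identifies the two measures $e^{B}\,\dd\nu_0$ and
$e^{B}\,\dd\nu_1$, and hence their density ratio $\dd\nu_1/\dd\nu_0$. Integrating
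the ratio with respect to $\nu_0$ gives the last term of \eqref{eq:split}.

For the converse, take $\Phi=b=0$ and $\alpha_1=M/2$, and let $\alpha_0(z)$ be
either $M/2$ or $(M/2)(1+I\{z>z_0\})$. Both models lie in $\Pc_{\rm H}$ and give
the same data. On $\{S<\min(\sigma,t)\}$ the path almost surely spends positive
time above $z_0$ before $\min(\sigma,t)$. If this event has positive
probability, the two values of $\psi(\sigma)$ differ.
\end{proof}

\subsection{A stratified ratio estimator}

Let $\sigma\in\Rc_d$. Suppose that on $\{\sigma\le t\}$ we are given stopping
times $\sigma\le\rho_0\le\rho_1\le\tau$ and an $\Hs_{\rho_0}$-measurable weight
$w$, which may be negative. The triple \eqref{eq:bridge} is one example. Since
$\kappa$ is an unknown function of $Z_\sigma$, we remove it by taking ratios
within strata. Split $[z_0-d,z_0]$ into $J=\lceil\sqrt n\,\rceil$ intervals $I_k$
of equal length, and let $F_k=\{\sigma\le t,Z_\sigma\in I_k\}$. With $\Pn$ the
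average over subjects, put
\[
\widehat\psi_0=\Pn\frac{I\{\sigma>t\}Y(t)}{\widehat G(t)},\qquad
\widehat p_k=\Pn\frac{I_{F_k}Y(\sigma)}{\widehat G(\sigma)},\qquad
\widehat\xi_{jk}=\Pn\frac{I_{F_k}wY(\rho_j)}{\widehat G(\rho_j)} .
\]
Ratios with denominator zero are set to zero. Let $\widehat\theta_k$ be
$\widehat\xi_{1k}/\widehat\xi_{0k}$ truncated to $[-1,2]$. The estimator is
\begin{equation}\label{eq:est}
\widehat\psi=\widehat\psi_0+\sum_{k=1}^J\widehat p_k\widehat\theta_k,
\quad\text{truncated to }[0,1].
\end{equation}

\section{General theory}\label{s:theory}

The minimax risk over a class $\mathcal Q$ is
$\mathfrak R_n(\sigma,\mathcal Q)=\inf\sup_{\mathcal Q}\E|\widetilde\psi-\psi(\sigma)|$,
where the infimum is over all estimators $\widetilde\psi$.

\subsection{Balance and risk}

Say that $(w,\rho_0,\rho_1)$ is \emph{$(\eps,v)$-balancing}, where $v\ge1$, if
for all $F$ and $j=0,1$,
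\begin{equation}\label{eq:bal}
\begin{split}
\big|\E[I_FwI\{\TT>\rho_j\}]-\E^\sigma[I_F\kappa I\{\TT>t_j\}]\big|&\le\eps\,p(F),\\
\E[I_Fw^2I\{\TT>\rho_0\}]&\le v\,p(F).
\end{split}
\end{equation}

\begin{lemma}\label{l:risk}
Consider a model in $\Pc$, a rule in $\Rc_d$ with $0<d\le\bar d$, and an
$(\eps,v)$-balancing triple. The estimator \eqref{eq:est} satisfies
$\E|\widehat\psi-\psi(\sigma)|\le K(\eps+v/\sqrt n)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

\subsection{The minimax rate in the general model}

\begin{theorem}\label{t:general}
Let $n\ge n_0$, $0<d\le\bar d$, and $l_n=\log(e+nd^4)$.
\begin{itemize}\itemsep0pt
\item[{\rm(a)}] For every $\sigma\in\Rc_d$, the estimator \eqref{eq:est} based on
\eqref{eq:bridge} with $h=16d^2/l_n$ has risk at most $K(n^{-1/2}+d^2/l_n)$,
uniformly over $\Pc$.
\item[{\rm(b)}] $\mathfrak R_n(S_{z_0-d},\Pc)\ge K^{-1}(n^{-1/2}+d^2/l_n)$.
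\end{itemize}
\end{theorem}

\begin{proof}
If $d\le n^{-1/8}$ then $h\le16n^{-1/4}$, and otherwise
$h\le32\bar d^{\,2}/\log n$. Thus $h\le\tau-t$ for $n\ge n_0$. By
Lemma~\ref{l:bridge} the triple is $(Kh,Ke^{l_n/4})$-balancing, so the risk is at
most $K\{h+n^{-1/2}(e+y)^{1/4}\}$, where $y=nd^4$. If $y\le1$, the second term
is at most $Kn^{-1/2}$. If $y>1$, it is $d^2y^{-1/2}(e+y)^{1/4}\le Kd^2/l_n$.
This proves (a). Part (b) is proved in Appendix~\ref{app:lower}.
\end{proof}

In the general model the cut-off may thus be lowered by $n^{-1/4}$ without loss
of the parametric rate, while the rate at a fixed distance is $1/\log n$.

\subsection{Nearly parametric rates in the time-homogeneous model}

In $\Pc_{\rm H}$ we have $Q(s;z,x)=\int_0^sq_{x_r}(z_r)\,\dd r$, where
\[
q_g=\alpha_g+\tfrac12(\partial_z\mu_g+\mu_g^2),\qquad |q_g|\le\bar q:=2M+2M^2 .
\]
The functions $q_0$ and $q_1$ depend on $U$ and are merely measurable in $z$.
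We construct a single weight that cancels their effect on a first passage,
whatever they are.

Let $\beta$ be a standard Brownian motion started at zero, and let $H$ be the
time at which it first reaches $D\in(0,\bar d]$. For $x\ge0$, let $\ell(x)$ be
its local time at the level $D-x$ up to time $H$, so that
$\int_0^Hf(\beta_s)\,\dd s=\int_0^\infty f(D-x)\ell(x)\,\dd x$. Recall that a
squared Bessel process of dimension $\delta$ solves
$\dd\ell=\delta\,\dd x+2\sqrt\ell\,\dd W'$, with $W'$ a Brownian motion. We use
two classical facts, for which see also \citet[Ch.~XI]{revuz}.
\begin{itemize}\itemsep0pt
\item[(F1)] \citep{ray,knight} The process $\ell$ starts at zero, and is a squared
Bessel process of dimension $2$ on $[0,D]$ and of dimension $0$ thereafter. In
particular, $\ell(x)$ is exponential with mean $2x$ for $0<x\le D$.
\item[(F2)] \citep{yor} Let $\nu\ge0$. On $[x_0,D]$, and for a common positive
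starting value, the law of the squared Bessel process of dimension $2+2\nu$ has
the following density with respect to that of dimension $2$:
\[
\Lambda_\nu=\Big\{\frac{\ell(D)}{\ell(x_0)}\Big\}^{\nu/2}
\exp\Big\{-\frac{\nu^2}{2}\int_{x_0}^D\frac{\dd x}{\ell(x)}\Big\}.
\]
\end{itemize}
Put $\Delta=(\tau-t)/2$, and choose
\[
x_0=\frac Dn,\qquad \gamma=\sqrt{\frac{2\log n}{\Delta}},\qquad
N=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\qquad
\eta=\min\Big(\frac14,\frac1{\log\log n}\Big).
\]
Let $\nu_i=i\eta/N$ for $i=0,\dots,N$, and let
$\lambda_i=\prod_{i'\ne i}(-1-\nu_{i'})/(\nu_i-\nu_{i'})$ be the Lagrange
coefficients for extrapolating from these nodes to $\nu=-1$. This value of $\nu$
corresponds to dimension zero. Define
\begin{equation}\label{eq:omega}
\begin{split}
\omega_{D,\nu}&=\Lambda_\nu\exp\{-\tfrac12\gamma^2H+\gamma D+\nu\gamma(D-x_0)\},\\
\omega_D&=I\{H\le\Delta\}\sum_{i=0}^N\lambda_i\,\omega_{D,\nu_i},
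\end{split}
\end{equation}
and let $\omega_0=1$. Finally, put
\[
\chi_n=\frac{\log n\,\log\log\log n}{\log\log n},\qquad\text{so that }
e^{\chi_n}=n^{o(1)}.
\]

\begin{lemma}\label{l:key}
For $n\ge n_0$, all $D\in(0,\bar d]$, and all measurable $q$ with $|q|\le\bar q$,
\[
\Big|\W\Big[\omega_D\exp\Big\{-\int_0^Hq(\beta_s)\,\dd s\Big\}\Big]-1\Big|
\le n^{-1/2},\qquad\text{and}\qquad \W\,\omega_D^2\le\exp(9\chi_n/4).
\]
\end{lemma}

\begin{proof}
All $o(1)$ terms are uniform in $D$ and $q$. Take $n$ so large that
$\gamma\ge\bar q+1$.

\emph{An exact formula.} Put $V(x)=\gamma^2/2+q(D-x)$. Then
$\frac12\gamma^2H+\int_0^Hq(\beta_s)\,\dd s=\int_0^\infty V\ell\,\dd x$, and
$(\gamma-1)^2\le2V\le(\gamma+1)^2$. The interval $[\gamma-1,\gamma+1]$ is
therefore invariant when the Riccati equation $y'=y^2-2V$ is solved backwards in
$x$. Solve it backwards from the value $\gamma$ at a point tending to infinity,
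and apply the Arzel\`a--Ascoli theorem. This gives a Lipschitz solution $y$ on
$[0,\infty)$ with $|y-\gamma|\le1$.

By (F1), (F2) and the Markov property, $\Lambda_\nu\cdot\W$ is a probability
measure under which $\dd\ell=\delta(x)\,\dd x+2\sqrt\ell\,\dd W'$. Here $\delta$
equals $2$ on $[0,x_0]$, equals $2+2\nu$ on $(x_0,D]$, and vanishes beyond $D$.
Following the usual route to Laplace functionals of $\ell$ \citep{pitman}, let
\[
\mathcal N_x=\exp\Big\{-\tfrac12y(x)\ell(x)-\int_0^xV\ell+\tfrac12\int_0^x\delta y\Big\}.
\]
By It\^o's formula, the drift of $\mathcal N$ is
$\frac12(y^2-y'-2V)\,\ell\,\mathcal N=0$. Since $y,V\ge0$, the process
$\mathcal N$ is bounded, and so it is a martingale, started at one. Moreover,
$\ell(x)=0$ for all large $x$, almost surely. Letting $x\to\infty$, we get
$\W[\Lambda_\nu\exp(-\int_0^\infty V\ell)]=\exp(-\int_0^Dy-\nu\int_{x_0}^Dy)$.
In terms of \eqref{eq:omega}, this says that
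\begin{equation}\label{eq:exact}
\W\Big[\omega_{D,\nu}\exp\Big\{-\int_0^Hq(\beta_s)\,\dd s\Big\}\Big]
=\exp\{-a_0-(1+\nu)a_1\},
\end{equation}
where $a_0=\int_0^{x_0}(y-\gamma)$ and $a_1=\int_{x_0}^D(y-\gamma)$. These
numbers do not depend on $\nu$, and $|a_0|\le\bar d/n$, $|a_1|\le\bar d$.

\emph{Extrapolation.} The function $\nu\mapsto e^{-(1+\nu)a_1}$ equals one at
$\nu=-1$, and $1+\nu_i\le2$. The remainder formula for Lagrange interpolation
gives
\begin{equation}\label{eq:rem}
\Big|\sum_i\lambda_ie^{-(1+\nu_i)a_1}-1\Big|
\le\frac{(2\bar d)^{N+1}e^{2\bar d}}{(N+1)!}=n^{-1+o(1)} .
\end{equation}
The coefficients satisfy
\begin{equation}\label{eq:leb}
\sum_i|\lambda_i|\le\sum_{i=0}^N\frac{2^N(N/\eta)^N}{i!\,(N-i)!}
\le\Big(\frac{4e}{\eta}\Big)^N=\exp\{(1+o(1))\chi_n\}.
\end{equation}

\emph{Truncation.} We have
$0\le\omega_{D,\nu_i}\le\Lambda_{\nu_i}\exp(2\gamma\bar d-\gamma^2H/2)$ and
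$\W\Lambda_{\nu_i}=1$. Inserting the factor $I\{H\le\Delta\}$ therefore changes
the $\lambda_i$-weighted sum of the left hand sides of \eqref{eq:exact} by at most
\[
\sum_i|\lambda_i|\exp\{2\gamma\bar d-(\gamma^2/2-\bar q)\Delta\}=n^{-1+o(1)} .
\]
Together with \eqref{eq:exact} and \eqref{eq:rem}, this proves the first claim.

\emph{Second moment.} For $\nu\le1/4$, the Cauchy--Schwarz inequality and (F1) give
\[
\W\Lambda_\nu^2\le\{\W\ell(D)^{2\nu}\;\W\ell(x_0)^{-2\nu}\}^{1/2}
=n^\nu\{2\pi\nu/\sin(2\pi\nu)\}^{1/2}\le2n^\nu .
\]
Hence $(\W\omega_D^2)^{1/2}\le\sqrt2\,n^{\eta/2}e^{2\gamma\bar d}\sum_i|\lambda_i|$.
Both $\eta\log n$ and $\gamma$ are $o(\chi_n)$, so the second claim follows from
\eqref{eq:leb}.
\end{proof}

Now let $\sigma\in\Rc_{\bar d}$. On $\{\sigma\le t\}$, let
$R=\inf\{s\ge S\colon Z_s=Z_\sigma\}$ be the time at which the loop closes. Its
two legs, $\beta^\uparrow_s=Z_{\sigma+s}-Z_\sigma$ and
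$\beta^\downarrow_s=z_0-Z_{S+s}$, are each run until they reach $D$. Define
\begin{equation}\label{eq:loop}
w=\omega_D(\beta^\uparrow)\,\omega_D(\beta^\downarrow),\qquad
\rho_0=\min(R,\sigma+2\Delta),\qquad \rho_1=\rho_0+t-\sigma .
\end{equation}
The weight vanishes unless $R\le\sigma+2\Delta$, so it is
$\Hs_{\rho_0}$-measurable, and $\rho_1\le\tau$. In words, the clock is stopped
during the loop. The triple \eqref{eq:loop} requires no knowledge of $M$ or of
any part of the model.

\begin{theorem}[\textsc{Nearly root-$n$ estimation}]\label{t:main}
For $n\ge n_0$ and every $\sigma\in\Rc_{\bar d}$, the estimator \eqref{eq:est}
based on \eqref{eq:loop} satisfies
\[
K^{-1}n^{-1/2}\le\mathfrak R_n(\sigma,\Pc_{\rm H})
\le\sup_{\Pc_{\rm H}}\E|\widehat\psi-\psi(\sigma)|\le n^{-1/2}\exp(5\chi_n).
\]
In particular, $\mathfrak R_n(S_c,\Pc_{\rm H})=n^{-1/2+o(1)}$ for every fixed $c<z_0$.
\end{theorem}

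\begin{proof}
Under $\W$, the times $S$ and $R$ are almost surely finite. Let $Z'$ be the path
with the loop deleted: $Z'_s=Z_s$ for $s\le\sigma$, and $Z'_s=Z_{s+R-\sigma}$ for
$s>\sigma$. It agrees with $Z$ up to $\sigma$, so it gives the same $\sigma$,
$\kappa$ and $I_F$. On $\{w\ne0\}$ we have $Z_{\rho_j}=Z'_{t_j}$. Since $\Phi$,
$q_0$ and $q_1$ are free of time, and $B(Z_S)=0$, formula \eqref{eq:lik} yields
\begin{equation}\label{eq:factor}
L^S_{\rho_j}(Z)=\kappa\,\exp\Big\{-\int_\sigma^Sq_0(Z_s)\,\dd s\Big\}
\exp\Big\{-\int_S^Rq_1(Z_s)\,\dd s\Big\}\,L^\sigma_{t_j}(Z').
\end{equation}
Condition on $U$ and $\Hs_\sigma$. By the strong Markov property, the two legs
and the increments after $R$ are independent pieces of standard Brownian motion
under $\W$. Thus $Z'$ has the same conditional law as $Z$, and is conditionally
independent of the legs. Multiply \eqref{eq:factor} by $I_Fw$. Apply
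Lemma~\ref{l:key} to the first leg with $q(x)=q_0(Z_\sigma+x)$, and to the second
with $q(x)=q_1(z_0-x)$. The result is
\[
\W[I_FwL^S_{\rho_j}]=\W[I_F\,\kappa\,\zeta\,L^\sigma_{t_j}],\qquad
|\zeta-1|\le3n^{-1/2},
\]
where $\zeta$ is a function of $(U,Z_\sigma)$, equal to one when $D=0$. Since
$\kappa\le K$ and $\W[I_FL^\sigma_{t_j}]\le p(F)$, Lemma~\ref{l:lik} gives the
first line of \eqref{eq:bal} with $\eps=Kn^{-1/2}$.

On $\{w\ne0\}$, the two exponentials in \eqref{eq:factor} have product at most
$e^{2\bar q\Delta}$. The same conditioning therefore gives the second line of
\eqref{eq:bal} with $v=K\exp(9\chi_n/2)$. The upper bound now follows from
Lemma~\ref{l:risk}, as $\chi_n\to\infty$. The lower bound is proved in
Appendix~\ref{app:lower}.
\end{proof}

The same accuracy is available when many rules are compared.

\begin{corollary}
Fix $a>0$, and let $\mathcal S\subset\Rc_{\bar d}$ contain at most $n^a$ rules.
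There are estimators $\widetilde\psi(\sigma)$ such that, for all large $n$ and
uniformly over $\Pc_{\rm H}$, with probability at least $1-1/n$,
\[
\max_{\sigma\in\mathcal S}|\widetilde\psi(\sigma)-\psi(\sigma)|\le n^{-1/2}\exp(6\chi_n).
\]
On this event, the rule with the largest estimate has a survival probability
within $2n^{-1/2}\exp(6\chi_n)$ of the best in $\mathcal S$.
\end{corollary}

\begin{proof}
We use the standard median device. Form $k=\lceil8(a+1)\log n\rceil$ disjoint
blocks of $\lfloor n/k\rfloor$ subjects, and let $\widetilde\psi(\sigma)$ be a
median of the block estimates. By Theorem~\ref{t:main} and Markov's inequality,
each block errs by more than $n^{-1/2}e^{6\chi_n}$ with probability at most $1/4$
when $n$ is large. By Hoeffding's inequality, the median does so with probability
at most $e^{-k/8}\le n^{-a-1}$. Sum over $\mathcal S$.
\end{proof}

\subsection{The role of the assumptions}

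\begin{proposition}\label{p:needed}
Fix $c<z_0$.
\begin{itemize}\itemsep0pt
\item[{\rm(a)}] $\liminf_{n\to\infty}(\log n)^2\,\mathfrak R_n(S_c,\Pc_{\rm M})>0$.
\item[{\rm(b)}] If $b$ is allowed to depend on $u$, then $\psi(S_c)$ is not
identified. This is so even when the drift and the hazard are constant given the
confounder and the treatment status.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Concluding remarks}

When the forcing variable diffuses, and under
Assumptions~\ref{a:drift}--\ref{a:cens}, the limit of what a single cut-off can
reveal is not set by distance. It is set by the order of events: earlier
treatment is identified, and later treatment is not. How accurately it can be
learned depends on time-homogeneity, which separates logarithmic rates from nearly
parametric ones.

Three things are left open. First, our proofs rely on continuous observation of
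the marker without error, and they do not cover discrete visits. Second, the
factor $\exp(5\chi_n)$ is $n^{o(1)}$ only very slowly. We have not determined the
smallest possible factor, and we make no claim about the weights
\eqref{eq:omega} at ordinary sample sizes. In practice one would look for the
weight of least variance that meets \eqref{eq:bal}. Third, in the Markov class
$\Pc_{\rm M}$ our bounds place the minimax risk between $(\log n)^{-2}$ and
$(\log n)^{-1}$, and its exact order is not settled.

\appendix

\section{Proof of Lemma~\ref{l:risk}}\label{app:risk}

Write $p_k=p(F_k)$. Strata with $p_k=0$ almost surely contribute nothing, and are
dropped. Put $\theta_k=\pr^\sigma(F_k,\TT>t)/p_k\in[0,1]$. By \eqref{eq:split},
$\psi(\sigma)=\psi_0+\sum_kp_k\theta_k$, where $\psi_0=\pr(\sigma>t,\TT>t)$. Let
$\kappa_k$ be the value of $e^B$ at the midpoint of $I_k$. Then
$K^{-1}\le\kappa_k\le K$, and $|\kappa-\kappa_k|\le K/J$ on $F_k$. Set
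$\eps'=\eps+1/J$. We may assume that $\eps'\le1$, since the loss is at most one.
Define
\[
u_k=\widehat\xi_{0k}/\kappa_k-p_k,\qquad
u_k'=\widehat\xi_{1k}/\kappa_k-p_k\theta_k,\qquad
u_k''=\widehat p_k-p_k,
\]
and $e_k=|u_k|+|u_k'|+|u_k''|$. We claim that
\begin{equation}\label{eq:lin}
\big|\widehat p_k\widehat\theta_k-p_k\theta_k-(u_k'-\theta_ku_k+\theta_ku_k'')\big|
\le18\,e_k^2/p_k .
\end{equation}
If $e_k\le p_k/2$, then
$\widehat\xi_{1k}/\widehat\xi_{0k}-\theta_k=(u_k'-\theta_ku_k)/(p_k+u_k)$ lies in
$[-1,1]$, so no truncation occurs. The left hand side is then
$|(u_k'-\theta_ku_k)(u_k''-u_k)|/(p_k+u_k)\le2e_k^2/p_k$. If $e_k>p_k/2$, the left
hand side is at most $3(p_k+e_k)\le18e_k^2/p_k$.

Suppose first that $G$ is used in place of $\widehat G$. By \eqref{eq:ipcw} and
\eqref{eq:bal}, each of $u_k,u_k',u_k''$ then has mean at most $K\eps'p_k$ in
absolute value, and variance at most $Kvp_k/n$. Since the $F_k$ are disjoint and
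$\sum_kp_k\le1$, the linear term
\[
\Sigma=\widehat\psi_0-\psi_0+\sum_k(u_k'-\theta_ku_k+\theta_ku_k'')
\]
is an average of i.i.d.\ variables, with mean at most $K\eps'$ in absolute value
and variance at most $Kv/n$.

Now restore $\widehat G$. By \eqref{eq:km}, the event
$\mathcal A=\{\Gamma\le g_0/2\}$ has probability at least $1-K/n$. On
$\mathcal A$, the replacement changes $\widehat\psi_0$ by at most $K\Gamma$, and
each of $u_k,u_k',u_k''$ by at most $K\Gamma\zeta_k$, where
\[
\zeta_k=\Pn I_{F_k}\{Y(\sigma)+|w|Y(\rho_0)\}.
\]
By \eqref{eq:bal} and the Cauchy--Schwarz inequality,
$\E\,\zeta_k\le2\sqrt v\,p_k$, ${\rm Var}\,\zeta_k\le4vp_k/n$, and
$\E(\sum_k\zeta_k)^2\le4v$. Since $\Gamma\le1$, it follows from \eqref{eq:km} that
\[
\E\,\Gamma^2\zeta_k^2\le2(\E\,\zeta_k)^2\,\E\,\Gamma^2+2\,{\rm Var}\,\zeta_k\le Kvp_k/n,
\qquad \E\,\Gamma\sum_k\zeta_k\le K\sqrt{v/n}.
\]
Therefore $\E\,I_{\mathcal A}|\Sigma|\le K(\eps'+\sqrt{v/n})$ and
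$\E\,I_{\mathcal A}e_k^2\le K(\eps'^2p_k^2+vp_k/n)$. Sum \eqref{eq:lin} over $k$.
The final truncation can only reduce the error, so
\[
\E|\widehat\psi-\psi(\sigma)|\le K\big(\eps'+\sqrt{v/n}+Jv/n+1/n\big)
\le K(\eps+v/\sqrt n).\qquad\square
\]

\section{Lower bounds}\label{app:lower}

We use Le Cam's two-point method \citep[Theorem~2.2]{tsybakov}. Suppose that the
laws of the whole sample under two models have total variation distance at most
$1/2$, or Kullback--Leibler divergence at most $K$. Then the minimax risk is at
least a constant times the difference between the two values of the estimand.

Throughout, $a=M/2$ and there is no censoring. The reference model has $\Phi=b=0$
and hazard $a$. For a model with $\Phi=b=0$, no confounder and hazard $\alpha$,
the divergence per subject from the reference model is at most
\begin{equation}\label{eq:kl}
\W\int_0^\tau\{\alpha\log(\alpha/a)-\alpha+a\}\,\dd s
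\le a^{-1}\,\W\int_0^\tau(\alpha-a)^2\,\dd s ,
\end{equation}
where $\alpha$ is evaluated under the rule $S$.

\subsection{The lower bounds in Theorems~\ref{t:general} and~\ref{t:main}}

The model with constant hazard $a+a/\sqrt n$ lies in $\Pc_{\rm H}$. It has
divergence at most $K/n$ per subject, and it changes $\psi(\sigma)$ by at least
$K^{-1}n^{-1/2}$ for every rule. This gives the lower bound of order $n^{-1/2}$ in
both theorems.

For the term $d^2/l_n$, put $c=z_0-d$ and $Z_0=c-1$. Let $h=\eta_0d^2/l_n$, where
$\eta_0=\min\{1/2,\,t/(4\bar d^{\,2})\}$, so that $h\le t/4$. For a treatment
path $x$ that jumps at $\varsigma$, take the hazard
\[
\alpha(s;z,x)=a+\frac{M}{3\tau}\,O_s,\qquad
O_s=\int_0^sI\{\varsigma\le r\le\varsigma+h,\ z_r\le c\}\,\dd r .
\]
It lies in $[0,M]$ for $s\le\tau$. Suppose that two histories differ on a subset
of $[0,s]$ of measure $l$. Their values of $\varsigma\wedge s$ then differ by at
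most $l$, and their values of $O_r$, for $r\le s$, by at most $3l$. Hence
Assumption~\ref{a:haz} holds.

Under the rule $S$ we have $O_\tau\le h$, and $O_\tau=0$ unless the path falls by
$d$ within time $h$ after $S$. This has probability at most
$\exp\{-d^2/(2h)\}\le e^{-l_n}$. By \eqref{eq:kl}, the divergence for the whole
sample is at most $Knh^2e^{-l_n}\le Knd^4/(e+nd^4)\le K$.

Under the rule $S_c$, on the event $\{S_c\le t/2\}$, we have
$\int_0^tO_s\,\dd s\ge tO_t/4$ and $\W(O_t\mid S_c)=h/2$. The probability of this
event is positive and depends only on $t$. Since $\int_0^tO_s\,\dd s\le\tau^2$, the
value of $\psi(S_c)$ is lower than in the reference model by at least $h/K$. This
completes the proof of Theorem~\ref{t:general}(b).\qed

\subsection{Proof of Proposition~\ref{p:needed}}

In both parts, $d=z_0-c$ and $Z_0=c-1$.

(a) Take $\Phi=b=0$. Split $[0,t]$ into $N$ windows $(s_{k-1},s_k]$ of length
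$h=t/N$, and let $U=(U_1,\dots,U_N)$ consist of independent uniform signs. Define
two models in $\Pc_{\rm M}$, labelled $+$ and $-$, by setting, for $s$ in the
$k$th window,
\[
\alpha_0(s,z,u)=a+au_kI\{z\le c\},\qquad \alpha_1^\pm(s,z,u)=a\pm au_kI\{z\le c\},
\]
with hazard $a$ after $t$. Let $O_{gk}(s)$ be the time spent at or below $c$, with
treatment status $g$, in the $k$th window and before $s$. Averaging over $U$, the
survival function given $Z$ is
\[
e^{-as}\prod_{k=1}^N\cosh[a\{O_{0k}(s)\pm O_{1k}(s)\}].
\]
The two models agree on every path for which $O_{0k}(t)O_{1k}(t)=0$ for all $k$.
Under the rule $S$, this can fail only if the path visits both $c$ and $z_0$
within one window, which has probability at most $2N\exp\{-d^2/(8h)\}$. Take
$N=\lceil16t\log n/d^2\rceil$. The total variation distance between the laws of
the whole sample is then at most $2N/n$, which tends to zero.

Under the rule $S_c$, only the window containing $S_c$ distinguishes the models.
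In it, $O_{0k}(t)=S_c-s_{k-1}$, and $O_{1k}(t)$ has conditional mean
$(s_k-S_c)/2$. Now $\cosh\ge1$, and $\cosh(x+y)-\cosh(x-y)\ge2xy$ for $x,y\ge0$.
With $f$ the density of $S_c$, it follows that
\[
\psi^+(S_c)-\psi^-(S_c)\ge a^2e^{-at}\sum_k\int_{s_{k-1}}^{s_k}
(s-s_{k-1})(s_k-s)f(s)\,\dd s .
\]
Since $f$ is bounded away from zero on $[t/2,t]$, the right hand side is at least
a constant times $h^2$, which is of order $(\log n)^{-2}$.

(b) Let $U=(U_1,U_2)\in\{-1,1\}^2$ and, for small $|\vartheta|$, let
\[
\pr\{U=(u_1,u_2)\}=\tfrac14+\vartheta\,u_1u_2\exp\{-Mu_1(z_0-Z_0)\}.
\]
Take $m=Mu_1$, $b=-Mu_1$, $\alpha_0=a$ and $\alpha_1=a(1+u_2)$. By Girsanov's
theorem, the density $L^\sigma_s$ does not involve $u_2$ for $s<\sigma$, while for
$s\ge\sigma$ it is
\[
L^\sigma_s=\exp\{Mu_1(Z_\sigma-Z_0)-(M^2/2+a)\sigma-a(1+u_2)(s-\sigma)\}.
\]
The law of the data is determined by the averages over $U$ of $L^S_s$ and
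$\alpha(s)L^S_s$. Consider the coefficient of $\vartheta$ in the corresponding
averages for a rule $\sigma$. For $s<\sigma$ it vanishes on summing over $u_2$.
For $s\ge\sigma$ it contains the factor
\[
\sum_{u_1}u_1\exp\{Mu_1(Z_\sigma-z_0)\}=2\sinh\{M(Z_\sigma-z_0)\},
\]
which is zero when $\sigma=S$. The law of the data is thus the same for all
$\vartheta$. The coefficient of $\vartheta$ in $\psi(S_c)$, however, is
\[
2\sinh(Md)\;\W\big[I\{S_c\le t\}\,e^{-(M^2/2+a)S_c}\{1-e^{-2a(t-S_c)}\}\big]>0.
\qquad\square
\]

\end{document}
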